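\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{scheme}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\inex}{\mathrm{in}}
\newcommand{\prev}{\mathrm{prev}}
\newcommand{\new}{\mathrm{new}}

\title{A short proof of the error bounds for multigrid V-cycles with
approximate coarsest-level solves in the SPD Galerkin setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coarsest system in a multigrid V-cycle is often solved only
approximately. Vacek, Carson, and Soodhalter bounded the resulting change in
the iterates, under either a relative or an absolute bound on the error of an
otherwise arbitrary coarsest-level solver. Their two theorems concern
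symmetric positive definite problems with Galerkin coarse matrices, linear
smoothers that do not increase the energy norm of the error, and an exact
cycle that contracts in this norm.

We give a shorter proof of both theorems, with the same constants. When the
error of the solver is regarded as an input, the cycle is a linear map.
Superposition then yields one inequality, and three substitutions into it give
the estimates. With one additional energy estimate, the proof also covers the
W-cycle under the corresponding assumptions, provided the coarsest-level
errors of a cycle are measured by the root of the sum of their squared norms.
\end{abstract}

\section{Introduction}
A multigrid cycle combines smoothing on a hierarchy of levels with the
solution of a linear system on the coarsest one. If that system is large, it
may be handed to an iterative solver such as the conjugate gradient method.
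The result then depends nonlinearly on the right-hand side, and the cycle in
general has no error propagation matrix.

Coarse solvers that act as symmetric positive definite (SPD) matrices are
analyzed in \cite{Notay,XuZhang}. General coarse solvers in two-level methods
are studied by Xu \cite{Xu}, who subtracts the exact and inexact iterates and
applies the triangle inequality; see the proof of \cite[Theorem~3.5]{Xu}.
Vacek, Carson, and Soodhalter \cite{VCS} treat a general solver and any number
of levels. Their main results are \cite[Theorems~3.1 and~3.2]{VCS}. The first
bounds the convergence rate under a relative accuracy assumption. The second
bounds the distance between the exact and inexact iterates under an absolute
one.

The proof in \cite{VCS}, the only proof of these theorems known to us, takes
the error propagation matrix $E$ of the exact cycle from the literature and
then makes three calculations. First, an exact and an inexact cycle with a
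common starting vector are observed to agree on the way down and are
subtracted level by level on the way up. This produces a matrix $S$. Second,
the norm of $S$ is estimated through its partial products. Third, following
\cite[Section~4]{vdES}, the errors after $n$ cycles are expanded in powers of
$E$, and their difference is bounded by a geometric series.

In this note we regard the error of the coarsest-level solver as an
independent input of the cycle. This makes the cycle linear, so that
superposition replaces the first calculation and also supplies $E$. The second
calculation reduces to the fact behind it, that Galerkin prolongations are
isometries. Superposition also compares cycles with \emph{different} starting
vectors, so a one-line induction replaces the third. The original proof is
already elementary, and the gain lies in removing its calculations. There is
also one structural gain: we never use that two runs agree on the way down.
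Such agreement is lost after the first coarsest-level solve of a W-cycle, a
case left open in \cite[Section~7]{VCS}.

The two theorems, the matrix $S$, and the view of the inexact cycle as a
perturbation of the exact one come from \cite{VCS}. Our tools are classical.
Treating committed errors as data is customary in rounding error analysis
\cite{Higham}, and the induction is the usual stability argument for perturbed
contractions; see, e.g., \cite{Ostrowski}. No result from these works is used
in the proofs.

Section~\ref{sec:notation} fixes the setting and gives a small example. The
entire proof of the two theorems is in Section~\ref{sec:analysis}.
Section~\ref{sec:W} carries it over to the W-cycle, and
Section~\ref{sec:conclusion} lists what remains open.

\section{Notation and a motivating example}\label{sec:notation}
Let $A$ be an SPD matrix and let $x=A^{-1}b$. The levels are $j=0,\ldots,J$,
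where $J\geq1$ and level zero is the coarsest. They carry SPD matrices
$A_j\in\R^{n_j\times n_j}$, with $A_J=A$, and full rank prolongations
$P_j\in\R^{n_j\times n_{j-1}}$ related by the Galerkin condition
\begin{equation}\label{eq:galerkin}
A_{j-1}=P_j^{\top}A_jP_j,\qquad j=1,\ldots,J.
\end{equation}
We write $\|v\|_{A_j}=(v^{\top}A_jv)^{1/2}$ for the energy norm, and the same
symbol denotes the induced matrix norm. The pre- and post-smoothers are given
by matrices $M_j$ and $N_j$ with
\begin{equation}\label{eq:smoothers}
\|I-M_jA_j\|_{A_j}\leq1,\qquad \|I-N_jA_j\|_{A_j}\leq1,\qquad j=1,\ldots,J.
\end{equation}
This includes the setting of \cite{VCS}, where each smoother either satisfies
the strict inequality or is omitted ($M_j=0$ or $N_j=0$). The smoothers need
not be symmetric.

\begin{scheme}[V-cycle on level $j$, with right-hand side $f_j$ and starting
vector $v$]\label{alg:V}
If $j=0$, return an approximation $v_{0,\inex}$ of $v_0=A_0^{-1}f_0$.
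Otherwise:
\begin{enumerate}
\item Pre-smooth: $v\leftarrow v+M_j(f_j-A_jv)$.
\item Restrict: $f_{j-1}=P_j^{\top}(f_j-A_jv)$.
\item Compute $w$ by a call on level $j-1$ with right-hand side $f_{j-1}$ and
starting vector $0$.
\item Correct: $v\leftarrow v+P_jw$.
\item Post-smooth: return $v+N_j(f_j-A_jv)$.
\end{enumerate}
\end{scheme}

One cycle is a call on level $J$ with $f_J=b$. As in \cite{VCS}, we speak of
an \emph{exV-cycle} if level zero returns $v_0$, and of an \emph{inV-cycle} if
it returns an approximation. Steps 1--5 are performed in exact arithmetic. The
estimates involve the matrix
\begin{equation}\label{eq:S}
S=(I-N_JA_J)P_J\cdots(I-N_1A_1)P_1
\end{equation}
and its norm $\|S\|_{A_0,A}=\max_{v\neq0}\|Sv\|_A/\|v\|_{A_0}$.

\subsection{Motivating example}\label{sec:example}
Take two levels with
\[
A=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad
P_1=\begin{pmatrix}1\\0\end{pmatrix},\qquad M_1=0,\qquad
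I-N_1=\begin{pmatrix}0&0\\ \sigma&\rho\end{pmatrix},
\]
where $\rho,\sigma>0$ and $\rho^2+\sigma^2<1$. Suppose that the error before
the cycle is $(e_1,e_2)^{\top}$ and that the coarsest-level solver commits the
error $d=v_0-v_{0,\inex}$. The correction turns the error into
$(d,e_2)^{\top}$, and post-smoothing turns it into
$(0,\rho e_2+\sigma d)^{\top}$. However the solver arrives at $d$, the result
is linear in $(e_1,e_2,d)$. The proof below rests on the same observation for
a general hierarchy.

\section{Analysis of the inV-cycle method by superposition}
\label{sec:analysis}
For any $f,z\in\R^{n_J}$ and $d\in\R^{n_0}$, let $V(f,z,d)$ be the output of
Algorithm~\ref{alg:V} on level $J$, with right-hand side $f$ and starting
vector $z$, when level zero returns $A_0^{-1}f_0-d$. Every step is now a
linear operation, so \emph{$V$ is linear in the triple $(f,z,d)$}. Whatever
solver is used, an inV-cycle started from $z$ returns $V(b,z,d)$, where
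$d=v_0-v_{0,\inex}$ is the error that the solver actually commits.

We evaluate $V$ at three inputs.
\begin{itemize}
\item $V(b,x,0)=x$, because all residuals vanish.
\item $V(0,e,0)=Ee$ defines a matrix $E$. By linearity
$x-V(b,z,0)=E(x-z)$, so $E$ is the error propagation matrix of the exV-cycle.
\item $V(0,0,-d)=Sd$. Indeed, all vectors on the way down are zero, level zero
returns $d$, and steps 4 and 5 on level $j$ send $w$ to $(I-N_jA_j)P_jw$.
\end{itemize}
Put $\rho=\|E\|_A$ and $\sigma=\|S\|_{A_0,A}$. By \eqref{eq:galerkin} we have
$\|P_jw\|_{A_j}=\|w\|_{A_{j-1}}$. Together with \eqref{eq:smoothers}, this
shows that no factor in \eqref{eq:S} increases the energy norm, so
$\sigma\leq1$.

For all $y$, $z$, and $d$, linearity gives
\[
V(b,y,0)-V(b,z,d)=V(0,y-z,0)+V(0,0,-d)=E(y-z)+Sd,
\]
and therefore
\begin{equation}\label{eq:key}
\|V(b,y,0)-V(b,z,d)\|_A\leq\rho\,\|y-z\|_A+\sigma\,\|d\|_{A_0}.
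\end{equation}
It remains to choose $y$.

\subsection{Relative accuracy on the coarsest level}\label{sec:relative}
Let $z=x^{\prev}$ and $\|d\|_{A_0}\leq\gamma\|x-x^{\prev}\|_A$. With
$y=x^{\prev}$, inequality \eqref{eq:key} gives \eqref{eq:difference} below.
With $y=x$ it gives \eqref{eq:rate}, since $V(b,x,0)=x$. Applying
\eqref{eq:rate} to successive cycles gives convergence, and the first theorem
is proved.

\begin{theorem}[{\cite[Theorem~3.1]{VCS}}]\label{thm:relative}
In the setting of Section~\ref{sec:notation}, suppose that $\|E\|_A<1$. Apply
one exV-cycle and one inV-cycle to the same vector $x^{\prev}$, with results
$x^{\new}_{\ex}$ and $x^{\new}_{\inex}$. Suppose that, for some $\gamma>0$,
\begin{equation}\label{eq:gamma}
\|v_0-v_{0,\inex}\|_{A_0}\leq\gamma\,\|x-x^{\prev}\|_A.
\end{equation}
Then $\|S\|_{A_0,A}\leq1$ and
\begin{align}
\|x^{\new}_{\ex}-x^{\new}_{\inex}\|_A
&\leq\gamma\,\|S\|_{A_0,A}\,\|x-x^{\prev}\|_A,\label{eq:difference}\\
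\|x-x^{\new}_{\inex}\|_A
&\leq\bigl(\|E\|_A+\gamma\,\|S\|_{A_0,A}\bigr)\|x-x^{\prev}\|_A.
\label{eq:rate}
\end{align}
If \eqref{eq:gamma} holds in every cycle and $\|E\|_A+\gamma\|S\|_{A_0,A}<1$,
the inV-cycle iterates converge to $x$.
\end{theorem}

\subsection{Absolute accuracy on the coarsest level}\label{sec:absolute}
Run both methods from the same vector, and let every coarsest-level error have
$A_0$-norm at most $\epsilon$. Set $r=\sigma\epsilon/(1-\rho)$, where
$\rho<1$. The distance between the two iterates is initially zero. If it is at
most $r$ after $k-1$ cycles, then \eqref{eq:key} with $y=x^{(k-1)}_{\ex}$ and
$z=x^{(k-1)}_{\inex}$ gives
\[
\|x^{(k)}_{\ex}-x^{(k)}_{\inex}\|_A\leq\rho r+\sigma\epsilon=r.
\]
Hence the distance never exceeds $r$. This is \eqref{eq:distance} below, and
\eqref{eq:total} follows by the triangle inequality.

\begin{theorem}[{\cite[Theorem~3.2]{VCS}}]\label{thm:absolute}
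In the setting of Section~\ref{sec:notation}, suppose that $\|E\|_A<1$. Apply
$n$ exV-cycles and $n$ inV-cycles to the same vector $x^{(0)}$, with results
$x^{(n)}_{\ex}$ and $x^{(n)}_{\inex}$. Suppose that, for some $\epsilon>0$,
the coarsest-level errors satisfy
\begin{equation}\label{eq:epsilon}
\|v^{(k)}_0-v^{(k)}_{0,\inex}\|_{A_0}\leq\epsilon,\qquad k=1,\ldots,n.
\end{equation}
Then $\|S\|_{A_0,A}\leq1$ and
\begin{align}
\|x^{(n)}_{\ex}-x^{(n)}_{\inex}\|_A
&\leq\frac{\epsilon\,\|S\|_{A_0,A}}{1-\|E\|_A},\label{eq:distance}\\
\|x-x^{(n)}_{\inex}\|_A
&\leq\|x-x^{(n)}_{\ex}\|_A+\frac{\epsilon\,\|S\|_{A_0,A}}{1-\|E\|_A}.
\label{eq:total}
\end{align}
\end{theorem}

The example of Section~\ref{sec:example}, in which $\|E\|_A=\rho$ and
$\|S\|_{A_0,A}=\sigma$, shows that the constants cannot be lowered in general.
For $e_1=0$, $e_2>0$, and $d=\gamma e_2$, both \eqref{eq:difference} and
\eqref{eq:rate} are equalities. For $d=\epsilon$ in every cycle, the left side
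of \eqref{eq:distance} equals $\sigma\epsilon(1-\rho^n)/(1-\rho)$, which tends
to the right side.

\section{Effects of several coarsest-level solves in one cycle}\label{sec:W}
This section is an extension and is not needed for the theorems above. Fix
integers $\mu_1,\ldots,\mu_J\geq1$. In step~3 on level $j$, compute $w$ by
$\mu_j$ successive calls with right-hand side $f_{j-1}$, the first starting
from $0$ and each later one from the preceding output. We call this the
$\mu$-cycle. The W-cycle has $\mu_1=1$ and $\mu_j=2$ for $j\geq2$.

A $\mu$-cycle makes $m=\mu_1\cdots\mu_J$ coarsest-level solves. Let $d_i$ be
the error of the $i$th solve with respect to the system actually passed to it,
and put
\[
d=(d_1,\ldots,d_m),\qquad
|d|=\Bigl(\sum_{i=1}^m\|d_i\|_{A_0}^2\Bigr)^{1/2}.
\]
With $d$ regarded as an input, the output $V_\mu(f,z,d)$ is again linear, and
$V_\mu(b,x,0)=x$. Define $E_\mu e=V_\mu(0,e,0)$ and $S_\mu d=V_\mu(0,0,-d)$,
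and let $\sigma_\mu=\max_{d\neq0}\|S_\mu d\|_A/|d|$. Superposition gives
\eqref{eq:key} for $V_\mu$, with $\|E_\mu\|_A$, $\sigma_\mu$, and $|d|$ in
place of $\rho$, $\sigma$, and $\|d\|_{A_0}$. Sections~\ref{sec:relative}
and~\ref{sec:absolute} therefore apply unchanged.

Only the bound $\sigma_\mu\leq1$ needs a new argument. We use the standard
description of multigrid as energy minimization; see, e.g., \cite{Primer}, and
compare the two-level computation in the proof of \cite[Theorem~3.7]{Xu}. To a
call on level $j$ attach the energy
\[
\Phi_j(v)=v^{\top}A_jv-2f_j^{\top}v=\|A_j^{-1}f_j-v\|_{A_j}^2+\min\Phi_j.
\]
We claim that the call raises $\Phi_j$ by at most the sum of $\|d_i\|_{A_0}^2$
over the solves made within it. On level zero this holds because the output
has energy $\min\Phi_0+\|d_i\|_{A_0}^2$. On level $j\geq1$, smoothing does not
raise $\Phi_j$, by \eqref{eq:smoothers}. By \eqref{eq:galerkin} and step~2,
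the correction changes it by
\[
\Phi_j(v+P_jw)-\Phi_j(v)=w^{\top}A_{j-1}w-2f_{j-1}^{\top}w
=\Phi_{j-1}(w)-\Phi_{j-1}(0).
\]
The right side is the total change of $\Phi_{j-1}$ during the $\mu_j$ calls in
step~3, so the claim follows by induction on $j$. In the run $V_\mu(0,0,-d)$
the energy is $\Phi_J(v)=\|v\|_A^2$, and its initial value is zero. Thus
$\|S_\mu d\|_A^2\leq|d|^2$, which completes the proof of the following result.

\begin{theorem}\label{thm:W}
In the setting of Section~\ref{sec:notation}, suppose that the error
propagation matrix of the exact $\mu$-cycle satisfies $\|E_\mu\|_A<1$. Then
Theorems~\ref{thm:relative} and~\ref{thm:absolute} hold for the $\mu$-cycle,
with $E$ replaced by $E_\mu$, with $\|S\|_{A_0,A}$ replaced by
$\sigma_\mu\leq1$, and with the left sides of \eqref{eq:gamma} and
\eqref{eq:epsilon} replaced by the value of $|d|$ in the cycle concerned.
\end{theorem}

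For instance, if each individual solve has an error of $A_0$-norm at most
$\epsilon$, then exact and inexact iterates with a common start differ by at
most $\sqrt{m}\,\epsilon/(1-\|E_\mu\|_A)$ in the $A$-norm.

\section{Conclusions and open problems}\label{sec:conclusion}
Both theorems of \cite{VCS} follow from the single inequality \eqref{eq:key},
which comes from the linearity of the cycle in its right-hand side, its
starting vector, and its coarsest-level error. Symmetry and the Galerkin
condition serve only to define the norms and to bound $\sigma$ and
$\sigma_\mu$ by one. For nonsymmetric problems, the remaining task is
therefore to find norms in which $E$ contracts and $S$ has moderate size.
Nonlinear smoothers and outer Krylov acceleration destroy the linearity on
which the proof rests, and they are not covered here.

\end{document}
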